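# Phantom Blocks in Collections of Bipartite Networks: Breakdown and Repair of BIC-L Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collection of bipartite networks can be partitioned by fitting one block model to each sub-collection and maximizing the sum of the BIC-L criteria. We ask what this score selects when all $M$ networks, of size $n\times n$, follow the same model. It starts to split the collection when $M$ is of order $\log n$. For larger collections, under a growth condition on $M$, it selects $(M/\log n)^{1+o(1)}$ sub-collections and fits almost every network with blocks that do not exist. These phantom blocks drive the fragmentation: with the numbers of blocks held at their true values, there are only $O((M/\log n)^{d/(d+2)})$ sub-collections, where $d$ is the model dimension. Finally, a corrected score that charges $\beta$ times the entropy of the partition is consistent if and only if $\beta\ge1$.

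## 1 Introduction

**Context.** Lacoste, Barbillon and Donnet (2025) introduced the colBiSBM to find connectivity structures shared by bipartite networks. To classify networks, they score a partition by adding the BIC-L criteria of its sub-collections, each of which chooses its own numbers of blocks. Sub-collections are read as types of ecosystems, and blocks as functional groups.

The method performs well on small collections. On a large one they report unstable behavior, and suggest that the data contain many weakly contrasted structures. This raises a question about the score itself: what does it find in a large collection with only one structure?

**Our contribution.** We answer this question for the iid-colBiSBM, with no bound on the numbers of blocks other than the numbers of nodes.

First, we locate the first spurious split. If one network has penalty $\kappa\log n$, the split occurs between $M\approx0.72\,\kappa\log n$ and $M\approx\frac\pi2\kappa\log n$. The constant $\pi/2$ is exact when the numbers of blocks are known.

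Our main result concerns larger collections, where the searches over partitions and over numbers of blocks reinforce each other. Networks that happen to have similar extreme nodes are grouped together. Once pooled, these nodes supply enough likelihood to pay for new blocks. We determine the maximal score to first order, and the number and sizes of the sub-collections on a logarithmic scale.

Finally, we find the smallest entropy penalty that restores consistency.

**Related work.** The score originates in Chabert-Liddell et al. (2024). We know of no asymptotic analysis of it. Mukherjee et al. (2017) give guarantees for clustering networks through graphon estimates or spectral features. Rebafka (2024) clusters networks with an integrated classification likelihood (Biernacki et al., 2000), which contains, to first order, our entropy term with $\beta=1$. The idea of the correction is therefore not new. What we prove is that this weight suffices and that no smaller one does. Hu et al. (2020) use a related correction for node labels.

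For the number of blocks, consistency is established by Cerqueira and Leonardi (2020), by Arts (2025) for networks with shared nodes, and by Cerqueira et al. (2026). These works use penalties larger than BIC, on data chosen in advance. We need bounds at the BIC-L penalty itself, for all sub-collections at once. We borrow the Krichevsky–Trofimov comparison used by Cerqueira and Leonardi, and localize it by classifying nodes by degree, as in Channarond et al. (2012).

The constant $2/\pi$ for splitting a Gaussian sample is classical (Cox, 1957; Hartigan, 1978). Our phantom blocks combine two other ideas. Gaussian mixtures have many nearly independent scores (Hartigan, 1985; Jiang and Zhang, 2019), and sparse regression codes build a large codebook by choosing one direction from each of several sections (Venkataramanan et al., 2014).

**Outline.** Section 2 recalls the model and the score. Section 3 treats homogeneous collections, Section 4 the corrected score, and Section 5 the limitations. The proofs are in the Supplementary Material.

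## 2 Existing model and criterion

### 2.1 A collection of i.i.d. biSBM

We observe independent matrices $X^1,\dots,X^M\in\{0,1\}^{n\times n}$. A bipartite stochastic block model (biSBM) of *order* $Q=(Q_1,Q_2)$ has parameter $\theta=(\boldsymbol\pi,\boldsymbol\rho,\boldsymbol\alpha)\in\Theta_Q$. The row labels $Z_i\sim\boldsymbol\pi$ and column labels $W_j\sim\boldsymbol\rho$ are independent. Given the labels, the $X_{ij}$ are independent Bernoulli$(\alpha_{Z_iW_j})$ variables. We write $p_\theta(x)$ and $p_\theta(x,z,w)$ for the observed and complete likelihoods. A plain $\pi$ is the usual constant.

A parameter is *regular* if its proportions are positive, $0<\alpha_{qr}<1$, and each of the vectors $\boldsymbol\alpha\boldsymbol\rho$ and $\boldsymbol\pi^\top\boldsymbol\alpha$ has distinct coordinates. The last requirement is the identifiability condition of Lacoste et al.

True parameters are fixed and regular. We let $n\to\infty$ with $M=M_n\le n^{C_0}$, for an arbitrary constant $C_0$. "With high probability" (w.h.p.) means with probability tending to one. Let $\ell_m$ be the true log-likelihood of $X^m$, and put $\ell(A)=\sum_{m\in A}\ell_m$ and $\ell=\ell(\{1,\dots,M\})$.

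### 2.2 The score of a partition

Let $\mathcal J(x;\theta)$ be the variational lower bound, maximized over product distributions of the labels. Given the column labels, the posterior law of the row labels is a product. Hence
$$\log \mathbb P_\theta(X=x,W=w)\le\mathcal J(x;\theta)\le\log p_\theta(x)\quad\text{for all }w,\tag{1}$$
and likewise with rows and columns exchanged. We use nothing else about $\mathcal J$, so our results also hold for the exact likelihood.

Set $d(Q)=Q_1Q_2+Q_1+Q_2-2$ and $\kappa(Q)=d(Q)+Q_1Q_2$. For a nonempty sub-collection $A$, the criterion of Lacoste et al. reads
$$\operatorname{BIC-L}(A,Q)=\max_{\theta\in\Theta_Q}\sum_{m\in A}\mathcal J(X^m;\theta)-\frac{\kappa(Q)\log n+d(Q)\log|A|}2 .$$
Let $B(A)$ be its maximum over $Q_1,Q_2\le n|A|$, attained at $\widehat Q(A)$. The score of a partition $\mathcal G$ is
$$Sc(\mathcal G)=\sum_{A\in\mathcal G}B(A).$$

## 3 Partitioning a homogeneous collection

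In this section all networks have the same parameter $\theta^*$, of order $K=(K_1,K_2)$. The correct partition is the trivial one. Write $d=d(K)$ and $\kappa=\kappa(K)\ge2$. For comparison we also consider the score with known order,
$$Sc_K(\mathcal G)=\sum_{A\in\mathcal G}\operatorname{BIC-L}(A,K).$$

### 3.1 The first spurious split

**Property 1.** *Fix $\varepsilon>0$. The following hold w.h.p.*

- **(1.1)** *If $M\ge(1+\varepsilon)\frac\pi2\kappa\log n$, the trivial partition maximizes neither $Sc$ nor $Sc_K$.*
- **(1.2)** *If $M\le(1-\varepsilon)\frac\pi2\kappa\log n$, it is the unique maximizer of $Sc_K$.*
- **(1.3)** *If $M\le(1-\varepsilon)\frac{\kappa\log n}{2\log2}$, it is the unique maximizer of both scores.*

The proof is in Section B. To illustrate these leading-order formulas, take $K=(3,3)$ and $n=75$, as in the partitioning experiment of Lacoste et al. The two thresholds are about 69 and 149. The true sub-collections in that experiment contain 10 networks each.

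### 3.2 Fragmentation and phantom blocks

Put $\lambda=M/\log n$ and $s=\max(K_1,K_2)$.

**Property 2.** *Assume $\lambda\to\infty$ and $\log M=o((\log n)^{s/2})$. Let $\widehat{\mathcal G}$ maximize $Sc$, and fix $0<\eta<1$.*

- **(2.1)** *$Sc(\widehat{\mathcal G})=\ell+(1+o_P(1))M\log\lambda$ and $|\widehat{\mathcal G}|=\lambda^{1+o_P(1)}$.*
- **(2.2)** *All but $o_P(M)$ networks belong to sub-collections $A\in\widehat{\mathcal G}$ with*
$$\lambda^{-\eta}\log n\le|A|\le\lambda^\eta\log n,\qquad \widehat Q(A)\ge K\text{ coordinatewise},\qquad\widehat Q(A)\ne K.$$
- **(2.3)** *If $M\ge n^a$ for a fixed $a>0$, all but $o_P(M)$ networks belong to sub-collections with $\kappa(\widehat Q(A))\ge\kappa+2a$.*
- **(2.4)** *In contrast, a maximizer of $Sc_K$ has $O_P(\lambda^{d/(d+2)})$ sub-collections.*

The proof is in Section C. The growth condition is automatic when $s\ge3$. When $s=2$ it means $M=n^{o(1)}$.

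The mechanism is as follows. At the true order, a network deviates from $\theta^*$ in only $d$ directions, so partitioning gains $O(1)$ per network. An extra block of small proportion can be placed in many nearly independent ways. With enough such blocks, $G$ sub-collections gain almost $\log G$ per network. Balancing $M\log G$ against a penalty of roughly $G\log n$ gives $G\approx\lambda$.

**Table 1.** Number of sub-collections selected in a homogeneous collection.

| Number of networks | Known order | Selected orders |
|---|---|---|
| Below $\kappa\log n/(2\log2)$ | $1$ | $1$ |
| From there to $\frac\pi2\kappa\log n$ | $1$ | not determined here |
| Above $\frac\pi2\kappa\log n$ | at least $2$ | at least $2$ |
| As in Property 2 | $O_P(\lambda^{d/(d+2)})$ | $\lambda^{1+o_P(1)}$ |

## 4 A penalized score adapted to large collections

Now let $\mathcal G^*=(\mathcal M_g)_{g\le G^*}$ be the true partition, with $G^*$ fixed and arbitrary nonempty sub-collections. Their parameters may have different orders, and no two agree up to label switching. Define
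$$H(\mathcal G)=\sum_{A\in\mathcal G}|A|\log\frac M{|A|},\qquad Sc^\beta(\mathcal G)=Sc(\mathcal G)-\beta H(\mathcal G)-\gamma|\mathcal G|.$$
We take $\gamma=(\log M)^2$. When $M=n^{o(1)}$, the choice $\gamma=0$ is also allowed.

**Property 3.** *Fix $\beta\ge0$.*

- **(3.1)** *If $\beta\ge1$, then w.h.p. $\mathcal G^*$ is the unique maximizer of $Sc^\beta$ over all partitions. If moreover $M=n^{o(1)}$, then w.h.p. every $\widehat Q(\mathcal M_g)$ is the true order.*
- **(3.2)** *If $\beta<1$, $G^*=1$ and $M/\log n\to\infty$, then w.h.p. $\mathcal G^*$ is not a maximizer, whatever the regular true parameter.*

The proof is in Section D. The correction depends only on the sizes of the sub-collections, so it requires no additional model fitting.

## 5 Discussion

Joint modeling is valued for revealing blocks that separate analyses miss. Property 2 shows that, when sub-collections are selected from the same data, additional blocks can be produced entirely by that selection.

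Our results have three limitations. First, with selected orders we locate the first split only within a factor $\pi\log2\approx2.18$, and Property 2 does not reach polynomial $M$ when $s\le2$. Second, we treat dense binary networks of equal size under the iid-colBiSBM. In the $\pi\rho$-colBiSBM each network pays for its own proportions, so our construction does not carry over. Third, we analyze the maximizer of the score, and a greedy search may stop before reaching it. We do not claim that this phenomenon caused the instability that Lacoste et al. observed.

---

# Supplementary Material

Throughout, $n$ is large. The positive constants $c,C$ depend only on the true parameters and $C_0$, and may change from line to line.

## A On the model selection criterion

We work in the setting of Section 4. A sub-collection is *pure* if it lies in one $\mathcal M_g$. In that case $\theta^*,K,d,\kappa$ refer to the parameter of $\mathcal M_g$.

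### A.1 Typical networks

In a large network, the degrees and block densities recover a regular parameter up to label switching. So there is $n_0$ for which the true parameters give pairwise different laws on $n_0\times n_0$ matrices. Choose $\delta>0$ with $4\delta$ smaller than the sup-norm distances between these laws. Require also that $4\delta$ be smaller than the gaps between coordinates of each true $\boldsymbol\alpha\boldsymbol\rho$, and of each true $\boldsymbol\pi^\top\boldsymbol\alpha$.

Let $T$ be the set of matrices $x$ that are *typical* for $\theta^*$, in the following sense.

- **(T1)** Each row mean is within $\delta$ of a coordinate of $\boldsymbol\alpha^*\boldsymbol\rho^*$, and each column mean is within $\delta$ of a coordinate of $\boldsymbol\pi^{*\top}\boldsymbol\alpha^*$. The index of that coordinate is the *class* of the node.
- **(T2)** The class sizes $N_k,N'_l$ are within $\sqrt n\log n$ of $n\pi_k^*,n\rho_l^*$. The number of edges between classes $k$ and $l$ is within $n\log n$ of $\alpha^*_{kl}N_kN'_l$.
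- **(T3)** For all subsets $I$ of row class $k$ and $J$ of column class $l$, $|\sum_{I\times J}(x_{ij}-\alpha_{kl}^*)|\le n^{3/2}$.
- **(T4)** The empirical law of the $\lfloor n/n_0\rfloor$ consecutive disjoint diagonal $n_0\times n_0$ submatrices is within $\delta$ of the true law in sup-norm.

Labels of any order *refine* $x\in T$ if nodes with the same label always have the same class.

**Lemma 1.** *For every $Q$ and $\theta\in\Theta_Q$,*
$$\mathbb P_\theta\big(X\in T\text{ and }(Z,W)\text{ does not refine }X\big)\le e^{-cn}.\tag{S-1}$$
*Moreover, the following event $\mathcal E$ holds w.h.p. Every $X^m$ is typical for its true parameter $\theta^*$, its classes are its true labels, and $\log p_{\theta^*}(X^m,Z^m,W^m)\ge\ell_m-e^{-cn}$.*

*Proof.* Given $Z_i=q$, the entries of row $i$ are i.i.d. with mean $(\boldsymbol\alpha\boldsymbol\rho)_q$, and similarly for columns. By Hoeffding's inequality, all row and column means are within $\delta$ of these values, except with probability $4ne^{-2\delta^2n}$. Nodes with the same label then have means within $2\delta$ of each other. Nodes in different classes do not. This proves (S-1).

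Under $\theta^*$, the same event gives (T1) and identifies classes with labels. Hoeffding's inequality bounds the failure probabilities of (T2), (T3) and (T4) by $Ce^{-2\log^2n}$, $2\cdot4^ne^{-2n}$ and $e^{-cn}$. Finally, the posterior probability that labels differ from classes has expectation at most $e^{-cn}$ on $T$. Markov's inequality and a union bound over $m$ finish the proof. ∎

By (1), on $\mathcal E$ every pure $A$ satisfies
$$\operatorname{BIC-L}(A,K)\ge\ell(A)-\tfrac\kappa2\log n-\tfrac d2\log M-1.\tag{S-2}$$

### A.2 Comparison with an integrated likelihood

Let $\Pi_Q$ give independent Dirichlet$(\frac12,\dots,\frac12)$ laws to $\boldsymbol\pi$ and $\boldsymbol\rho$, and independent Beta$(\frac12,\frac12)$ laws to the $\alpha_{qr}$. Write $D=Q_1Q_2$.

**Lemma 2.** *With $c_Q=(128/\min(D,n^2))^{D/2}$,*
$$e^{\operatorname{BIC-L}(A,Q)}\le c_Q\int\prod_{m\in A}p_\theta(X^m)\,\Pi_Q(d\theta).$$

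*Proof.* For a sequence of $N$ symbols from an alphabet of size $q$, the ratio of the maximal i.i.d. likelihood to its Dirichlet$(\frac12)$ mixture is at most
$$\frac{\Gamma(1/2)\Gamma(N+q/2)}{\Gamma(q/2)\Gamma(N+1/2)}$$
(Davisson et al., 1981). Since $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$, this is at most $2(N+q/2)^{(q-1)/2}$.

Put $k=|A|$ and fix all labels. Apply the bound to the row labels, to the column labels, and to the $N_{qr}$ entries of each pair of blocks. As $Q_1,Q_2\le kn$, the ratio for the complete likelihood is at most
$$2^{Q_1+Q_2}(kn)^{(Q_1+Q_2-2)/2}\prod_{q,r}2\sqrt{N_{qr}+1}.$$
We have $Q_1+Q_2\le2D$ and $\sum N_{qr}=kn^2$, so $\prod(N_{qr}+1)\le(2kn^2/\min(D,n^2))^D$. The ratio is therefore at most $c_Qn^{\kappa(Q)/2}k^{d(Q)/2}$. Sum over the labels and use (1). ∎

At most $D$ orders have $Q_1Q_2=D$. Hence, for every fixed $C$,
$$\sum_{Q:D\le\log n}c_QC^D=O(1),\qquad\sum_{Q:D>\log n}c_Q=O(n^{-C}).\tag{S-3}$$

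### A.3 Exponential moments of BIC-L

Define
$$U(A,Q)=e^{\operatorname{BIC-L}(A,Q)-\ell(A)}\,\mathbf 1\{X^m\text{ is typical for all }m\in A\},\qquad U(A)=\sum_QU(A,Q).$$
These variables are independent for disjoint sub-collections, and $e^{B(A)-\ell(A)}\le U(A)$ on $\mathcal E$. Let $\nu(A)=|A|-\max_g|A\cap\mathcal M_g|$.

**Lemma 3.** *There is a constant $C_1$ such that, with $u=n^{-\kappa/2}(\log n)^{C_1}$:*

- **(a)** *if $A$ is pure, then $\mathbb EU(A)\le u$ and $\sum_{Q\ne K}\mathbb EU(A,Q)\le un^{-1/8}$;*
- **(b)** *if $A$ is pure, then $\sum_{Q\not\ge K}\mathbb EU(A,Q)\le e^{-cn|A|}$;*
- **(c)** *if $A$ is not pure, then $\mathbb EU(A)\le e^{-cn\nu(A)}$.*

*Proof.* Let $T_g$ be the typical set for $\mathcal M_g$. Lemma 2 gives
$$\mathbb EU(A,Q)\le c_Q\int\prod_g\mathbb P_\theta(T_g)^{|A\cap\mathcal M_g|}\,\Pi_Q(d\theta).$$
If $Q\not\ge K$, no labeling refines a typical matrix. So (b) follows from (S-1) and (S-3).

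For any $\theta$, the diagonal submatrices in (T4) are i.i.d., and their law is within $2\delta$ of at most one true law. For every other $g$, Hoeffding's inequality gives $\mathbb P_\theta(T_g)\le e^{-cn}$. This proves (c).

For (a), keep only one factor $\mathbb P_\theta(T)$. By (b) and (S-3), it suffices to show, for $Q\ge K$ and $D\le\log n$, that
$$\int\mathbb P_\theta(T)\,\Pi_Q(d\theta)\le C^D(\log n)^Cn^{-\kappa/2},\tag{S-4}$$
with an extra factor $n^{-1/8}$ if $Q\ne K$.

Draw $\theta\sim\Pi_Q$ and then $(X,Z,W)\sim\mathbb P_\theta$. Let $n_q,n'_r$ be the block sizes and $e_{qr}$ the edge counts. We may discard events of probability smaller than every power of $n$. So assume that the labels refine $X$ and that $n_q,n'_r$ are within $\sqrt n\log n$ of $n\pi_q,n\rho_r$. The classes are then $\phi(Z_i),\psi(W_j)$ for surjections $\phi,\psi$ from blocks to classes. There are at most $C^D$ such pairs. Fix one.

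*Proportions.* By (T2), each $\bar\pi_k=\sum_{\phi(q)=k}\pi_q$ lies within $2\log^2n/\sqrt n$ of $\pi^*_k$. The vector $(\bar\pi_k)$ is Dirichlet with parameters $j_k/2$, where $j_k=|\phi^{-1}(k)|$. Its normalizing integral is at least $C^{-Q_1}$, as one sees by integrating over $\{\min_kx_k\ge1/(2K_1)\}$. So its density near $\boldsymbol\pi^*$ is at most $C^{Q_1}$. The row and column constraints together have probability at most
$$C^D(\log n)^Cn^{-(K_1+K_2-2)/2}.$$

*Edges.* Given the proportions and labels, the $e_{qr}$ are independent. With $N=n_qn'_r$,
$$\mathbb P(e_{qr}=j)=4^{-N}\binom{2j}j\binom{2N-2j}{N-j}\le\frac1{\sqrt{(j+1)(N-j+1)}}.\tag{S-5}$$
Choose a largest block in each class and call it the leader. A pair of leaders has $N\ge cn^2/\log^2n$. Condition (T3) keeps its density $e_{qr}/N$ away from $0$ and $1$, so each admissible value has probability at most $C/N$. Given the counts of all other pairs in the same two classes, (T2) leaves at most $2n\log n+1$ values.

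Each of the $K_1K_2$ pairs of leaders thus contributes a factor $C\log^3n/n$. Multiplying the factors proves (S-4).

*The extra factor.* Suppose, say, that $Q_1>K_1$. Then some row block $q$ is not a leader.

If $n_q\le n^{3/4}$, then $\pi_q/\bar\pi_{\phi(q)}\le Cn^{-1/4}$. This ratio is independent of $(\bar\pi_k)$ and has law Beta$(\frac12,\frac{j-1}2)$, with $2\le j\le\log n$. A union bound over $q$ gives an extra factor $(\log n)^Cn^{-1/8}$.

If $n_q>n^{3/4}$, pair $q$ with a column leader $r$. Then $N\ge cn^{7/4}/\log n$. Condition (T3) leaves at most $2n^{3/2}+1$ values for $e_{qr}$, each of probability at most $C/N$ by (S-5). This gives an extra factor $Cn^{-1/4}\log n$. ∎

## B Proof of the splitting thresholds

In Sections B and C the collection is homogeneous.

### B.1 Gaussian approximation at the true order

For typical $X^m$, let $\hat\theta_m\in\Theta_K$ consist of its class proportions and densities. On $\mathcal E$ it maximizes the complete log-likelihood, and the loss at $\theta\in\Theta_K$ is
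$$\Delta_m(\theta)=n\,\mathrm{KL}(\hat{\boldsymbol\pi}\|\boldsymbol\pi)+n\,\mathrm{KL}(\hat{\boldsymbol\rho}\|\boldsymbol\rho)+\sum_{k,l}N_kN_l'\,\mathrm{KL}(\hat\alpha_{kl}\|\alpha_{kl}).$$
Put $\Lambda_m=\Delta_m(\theta^*)$ and $\Lambda(A)=\sum_{A}\Lambda_m-\min_\theta\sum_A\Delta_m(\theta)\ge0$. By (T2), $\Lambda_m\le C\log^2n$.

**Lemma 4.** *W.h.p., the difference*
$$\max_{\theta\in\Theta_K}\sum_{m\in A}\mathcal J(X^m;\theta)-\ell(A)-\Lambda(A)$$
*is at least $-e^{-cn}$ for all $A$, and at most $e^{-cn}$ for all $A$ with $|A|\le\sqrt n$.*

*Proof.* The lower bound follows from (1) and Lemma 1.

Let $R(x)$ be the sum of $\max_{\Theta_K}p_\theta(x,z,w)$ over labelings that do not refine $x$. The complete-likelihood bound in the proof of Lemma 2, together with (S-1), gives $\sum_{x\in T}R(x)\le n^Ce^{-cn}$. By Markov's inequality, w.h.p. $R(X^m)\le e^{\ell_m-cn}$ for all $m$.

The refining labelings of order $K$ are the permutations of the true labels. Their contribution to $p_\theta(X^m)$ is at most $e^{\ell_m}\sum_\sigma e^{\Lambda_m-\Delta_m(\theta^\sigma)}$, where $\sigma$ ranges over pairs of block permutations.

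By regularity, the permuted versions of $\theta^*$ are distinct. So at most one $\theta^\sigma$ lies in a sufficiently small fixed neighborhood of $\theta^*$. Outside that neighborhood, Pinsker's inequality gives $\Delta_m\ge cn$. Hence each $\theta$ has a permuted version $\theta'$ such that
$$p_\theta(X^m)\le e^{\ell_m}\big(e^{\Lambda_m-\Delta_m(\theta')}+e^{-cn}\big)\quad\text{for all }m.$$
The product of the parentheses over $A$ is at most $e^{\Lambda(A)}+2^{|A|}e^{C|A|\log^2n-cn}$. This gives the upper bound. ∎

Choose affine coordinates $\zeta(\theta)\in\mathbb R^d$ such that
$$|\zeta(\theta)|^2=n\sum_k\frac{(\pi_k-\pi_k^*)^2}{\pi_k^*}+n\sum_l\frac{(\rho_l-\rho_l^*)^2}{\rho_l^*}+n^2\sum_{k,l}\frac{\pi_k^*\rho_l^*(\alpha_{kl}-\alpha_{kl}^*)^2}{\alpha_{kl}^*(1-\alpha_{kl}^*)}.$$
Let $\xi_m=\zeta(\hat\theta_m)$ if $X^m$ is typical, and $\xi_m=0$ otherwise. The $\xi_m$ are i.i.d. and bounded by $C\log n$. The multinomial and conditional binomial central limit theorems give $\xi_m\Rightarrow N(0,I_d)$. Each moment is bounded uniformly in $n$, by Hoeffding's inequality.

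For $|\zeta(\theta)|\le C\log n$, Taylor's formula gives
$$\Delta_m(\theta)=\tfrac12|\xi_m-\zeta(\theta)|^2\big(1+O(\log n/\sqrt n)\big).$$
This region contains the minimizer of $\sum_A\Delta_m$, which is a coordinatewise weighted average of the $\hat\theta_m$. It also contains the parameter with coordinates $\bar\xi_A=|A|^{-1}\sum_A\xi_m$. Therefore, on $\mathcal E$ and uniformly in $A$,
$$\Lambda(A)=\sum_A\Lambda_m-\frac{1+O(\log n/\sqrt n)}2\sum_A|\xi_m-\bar\xi_A|^2=\frac{|A|}2|\bar\xi_A|^2+o(|A|).\tag{S-6}$$

### B.2 Proof of Property 1

**(1.3).** There are at most $G^M\le2^{M(G-1)}$ partitions with $G$ parts. Apply Markov's inequality to $\prod_{A\in\mathcal G}U(A)$. The probability that $\mathcal E$ holds and some nontrivial partition reaches the lower bound (S-2) for the full collection is at most
$$e\,n^{\kappa/2}M^{d/2}\sum_{G\ge2}2^{M(G-1)}u^G\le(\log n)^C\sum_{j\ge1}(2^Mu)^j.$$
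This tends to zero, since $2^Mu\le n^{-\varepsilon\kappa/2}(\log n)^{C_1}$. As $Sc_K\le Sc$, both scores are covered.

**(1.1).** Split the networks by the sign of the first coordinate of $\xi_m$. Each part has size $(\frac12+o_P(1))M$ and satisfies $|\bar\xi_A|^2\to2/\pi$ in probability. By Lemma 4 and (S-6), both scores of this partition are at least
$$\ell+(1+o_P(1))M/\pi-\kappa\log n.$$
By Lemma 3(a), w.h.p. both scores of the trivial partition are at most $\ell-\frac\kappa2\log n+C\log\log n$, which is smaller.

**(1.2).** By (1.3), we may assume $M\asymp\log n$. Put
$$f_v(x)=\big(\langle v,x\rangle-|v|^2/2+1/\pi\big)_+.$$
We first show that $\mathbb Ef_v(\xi)\le1/\pi$ for $\xi\sim N(0,I_d)$. This is clear for $v=0$.

For $v\neq0$, the set $\{f_v>0\}$ is a half-space $\{\langle v,x\rangle>t|v|\}$. Let $p$ be its probability and $\varphi$ the standard normal density. Comparing the Gaussian measures of a square and its circumscribed disc gives $(1-2p)^2\le1-e^{-t^2}$, that is, $\varphi(t)^2\le\frac2\pi p(1-p)$. Hence
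$$\mathbb Ef_v(\xi)=|v|\varphi(t)-\frac{p|v|^2}2+\frac p\pi\le\frac{\varphi(t)^2}{2p}+\frac p\pi\le\frac1\pi.$$

Where $f_v(x)>0$, we have $|v|\le2|x|+1$. So $|f_v(x)-f_v(y)|\le(1+2|x|+2|y|)|x-y|$ for every $v$. The empirical law of the $\xi_m$ converges in probability to $N(0,I_d)$, weakly and in second moment, and thus in quadratic Wasserstein distance. It follows that $\sup_v\sum_{m}f_v(\xi_m)\le M/\pi+o_P(M)$. Consequently, uniformly in $A$,
$$\frac{|A|}2|\bar\xi_A|^2+\frac{|A|}\pi\le\sum_{m\in A}f_{\bar\xi_A}(\xi_m)\le\frac M\pi+o_P(M).$$

For a partition with $G$ parts, $\sum_A(M-|A|)=(G-1)M$. By Lemma 4, (S-6) and (S-2), its score $Sc_K$ exceeds that of the trivial partition by at most
$$(G-1)\Big(\frac M\pi-\frac\kappa2\log n\Big)+G\,o_P(\log n).$$
The error term is uniform over partitions. So w.h.p. this is negative for all $G\ge2$. ∎

## C Details of the phantom block construction

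### C.1 A partition with a large score

Let $\mu_b$ be the expected maximum of $b$ independent standard normal variables. Recall that $\mu_b^2/2\sim\log b$.

**Lemma 5.** *Fix an integer $b\ge2$ and let $M\to\infty$. Let $L\ge1$ be an integer with $L=O(\log n)$ and $L=o((\log n)^{s/2})$. There is a random partition $\mathcal G$ with at most $b^L$ parts such that*
$$Sc(\mathcal G)\ge\ell+ML\big(\mu_b^2/2-o_P(1)\big)-Cb^LL\log n,$$
*where $C$ does not depend on $b$.*

*Proof.* By symmetry, assume $s=K_2$.

*The candidate parameters.* Put $R=\frac14\sqrt{\log n}$ and $t=R/(\sqrt s\,(Lb+1)^{1/s})$, so that $t\to\infty$. The ball of radius $R$ contains at least $Lb$ nonzero points of $t\mathbb Z^s$. Choose $Lb$ of them and divide them into $L$ sections of size $b$.

Let $S$ contain one point of each section. Define $\theta_S$, of order $(K_1+L,K_2)$, by adding to $\theta^*$ one row block for each $v\in S$. Its proportion is $\pi_1^*\epsilon_v$, taken from row block 1, and its connectivities are $\alpha_{vl}$, where
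$$\epsilon_v=\frac{\mu_be^{-|v|^2/2}}{\sqrt{n\pi_1^*}},\qquad\alpha_{vl}=\alpha^*_{1l}+v_l\sqrt{\frac{\alpha_{1l}^*(1-\alpha_{1l}^*)}{n\rho_l^*}}.$$
This defines $b^L$ valid parameters for large $n$.

*Their scores.* Condition on all true labels, with block sizes as in (T2). The networks remain independent, and all estimates below are uniform over such labels. Fix one network. Its rows in block 1 are i.i.d. For such a row $x$, the likelihood ratio of block $v$ against block 1 is
$$g_v(x)=\prod_{j}\Big(1+\frac{v_{W_j}\chi_j}{\sqrt{n\rho^*_{W_j}}}\Big),\qquad\chi_j=\frac{x_j-\alpha^*_{1W_j}}{\sqrt{\alpha^*_{1W_j}(1-\alpha^*_{1W_j})}}.$$
The $\chi_j$ are independent, bounded and centered, with variance one. Hence $\mathbb Eg_v=1$ and, uniformly over our points,
$$\mathbb Eg_vg_{v'}=\prod_l\Big(1+\frac{v_lv'_l}{n\rho_l^*}\Big)^{N_l'}=(1+o(1))e^{\langle v,v'\rangle},\qquad\mathbb Eg_v^4=(1+o(1))e^{6|v|^2}.$$

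Set $h_v=e^{-|v|^2/2}(g_v-1)$. Then $\mathbb Eh_v=0$, $\mathbb Eh_v^4\le Ce^{4R^2}=Cn^{1/4}$, and
$$\Sigma_{vv'}:=\mathbb Eh_vh_{v'}=(1+o(1))e^{-|v-v'|^2/2}-e^{-(|v|^2+|v'|^2)/2}.$$
As $t\to\infty$, we have $\sum_{v\in t\mathbb Z^s}e^{-|v|^2/2}\to1$. Thus $\Sigma_{vv'}=\mathbf 1_{v=v'}+o(1)$, and $\sum_{v,v'\in S}\Sigma_{vv'}\le(1+o(1))L$ for every $S$.

Write $X_i$ for row $i$, and define
$$Y_v=\frac1{\sqrt{n\pi_1^*}}\sum_{i:Z_i=1}h_v(X_i),\qquad\widehat\Sigma_{vv'}=\frac1{n\pi_1^*}\sum_{i:Z_i=1}h_v(X_i)h_{v'}(X_i).$$
The fourth-moment bound has two consequences.

First, by Lyapunov's theorem, the $b$ variables $Y_v$ of a section converge to $N(0,I_b)$, along any sequence of sections and admissible labels. Their second moments are bounded, so their expected maximum tends to $\mu_b$ uniformly.

Second, $\|\widehat\Sigma_{vv'}-\Sigma_{vv'}\|_{L^2}\le Cn^{-3/8}$. So $\Xi=\sum_{v,v'}|\widehat\Sigma_{vv'}-\Sigma_{vv'}|$, summed over all $(Lb)^2$ pairs, tends to zero in $L^2$.

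*The gain of one network.* We bound $\mathbb P_{\theta_S}(X,W)$ from below. Let each row of block 1 take label 1 or any new label, and keep the true labels of the other rows. By (1),
$$\mathcal J(X;\theta_S)\ge\log p_{\theta^*}(X,Z,W)+\sum_{i:Z_i=1}\log(1+y_i),\qquad y_i=\sum_{v\in S}\epsilon_v(g_v(X_i)-1).$$
We have $y_i\ge-\tau$, where $\tau=\mu_bL/\sqrt{n\pi_1^*}\to0$. For $y\ge-\tau$, $\log(1+y)\ge y-y^2/(2(1-\tau))$. So the last sum is at least
$$\mu_b\sum_{v\in S}Y_v-\frac{\mu_b^2}{2(1-\tau)}\sum_{v,v'\in S}\widehat\Sigma_{vv'}.$$
Choose $S$ by maximizing $Y_v$ in each section. The gain is then at least
$$V=\mu_b\sum_{\text{sections}}\max_vY_v-\frac{\mu_b^2}{2(1-\tau)}\big((1+o(1))L+\Xi\big).$$
By the two consequences above, $\mathbb EV=L(\mu_b^2/2+o(1))$ and $\mathbb EV^2=O(L^2)$.

*The partition.* Group together the networks that choose the same $S$. This uses the latent labels, which is harmless because we claim only existence. By Chebyshev's inequality, the gains add up to at least $ML(\mu_b^2/2-o_P(1))$. Each part, fitted with its $\theta_S$, has penalty at most $CL\log n$. Lemma 1 replaces the sum of the complete log-likelihoods by $\ell-o(1)$. ∎

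### C.2 A matching upper bound

The *gain* of a family $\mathcal F$ of disjoint sub-collections is $\sum_{A\in\mathcal F}(B(A)-\ell(A))$.

**Lemma 6.** *W.h.p., every family of $G\ge1$ disjoint sub-collections covering $k$ networks has gain at most $k\log G+M-\frac G2\log n$.*

*Proof.* By Lemma 3(a) and Markov's inequality, a given family violates the bound on $\mathcal E$ with probability at most $G^{-k}e^{-M}(u\sqrt n)^G$. There are at most $2^M$ choices for its union, and then at most $G^k$ families. The total probability is at most $\sum_{G\ge1}(u\sqrt n)^G$, which tends to zero because $\kappa\ge2$. ∎

### C.3 Proof of Property 2

**(2.1).** Apply Lemma 5 with $L=\lfloor\log\lambda/\log b\rfloor$, so that $b^L\log n\le M$. For every fixed $b$,
$$Sc(\widehat{\mathcal G})-\ell\ge\Big(\frac{\mu_b^2/2-C}{\log b}-o_P(1)\Big)M\log\lambda.$$
The fraction tends to one as $b\to\infty$. So the gain of $\widehat{\mathcal G}$ is at least $(1-o_P(1))M\log\lambda$.

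With $x=|\widehat{\mathcal G}|/\lambda$, Lemma 6 bounds the same gain by $M(\log\lambda+1+\log x-x/2)$. Since $\log x-x/2<0$, this proves the formula for the score. It also gives $\log x-x/2\ge-o_P(\log\lambda)$, and hence $x=\lambda^{o_P(1)}$.

**(2.2).** We use the following principle.

> If a subfamily of $\widehat{\mathcal G}$ covers $k$ networks and has gain at most $(1-\eta')k\log\lambda+o_P(M\log\lambda)$, for a fixed $\eta'>0$, then $k=o_P(M)$.

Indeed, by Lemma 6 and (2.1), the other parts gain at most $(M-k)\log\lambda+o_P(M\log\lambda)$, while the total gain is $(1+o_P(1))M\log\lambda$.

There are at most $\lambda^{1-\eta}$ parts larger than $\lambda^\eta\log n$. By Lemma 6, the principle applies to them. The parts smaller than $\lambda^{-\eta}\log n$ cover at most $|\widehat{\mathcal G}|\lambda^{-\eta}\log n=o_P(M)$ networks.

Next consider the parts with $\widehat Q(A)=K$. Maximize separately for each network and apply Lemma 4 to singletons. The total gain of these parts is at most $\sum_m\Lambda_m+1\le\sum_m|\xi_m|^2+1=O_P(M)$. The principle applies again.

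Finally, Lemma 3(b) gives
$$\sum_A\sum_{Q\not\ge K}\mathbb EU(A,Q)\le(1+e^{-cn})^M-1,$$
which is exponentially small in $n$. So w.h.p. $\operatorname{BIC-L}(A,Q)\le\ell(A)-cn$ for all $A$ and all $Q\not\ge K$. By (S-2), no such order is selected.

**(2.3).** Only finitely many orders satisfy $\kappa(Q)<\kappa+2a$. They all satisfy $\kappa(Q)\le\kappa+2a'$ for some $0\le a'<a$. For these orders, on $\mathcal E$,
$$\max_{\theta\in\Theta_Q}\mathcal J(X^m;\theta)-\ell_m\le\log U(\{m\})+\tfrac{\kappa(Q)}2\log n\le a'\log n+C_1\log\log n+\frac{U(\{m\})}u.$$
The last terms sum to $O_P(M)$ by Lemma 3(a). Since $\log\lambda\ge(a-o(1))\log n$, the principle applies to the parts that select these orders.

**(2.4).** We use Pierce's quantization bound (Graf and Luschgy, 2000, Section 6). For a random vector in $\mathbb R^d$ with bounded third moment and any $G_0\ge1$, there is a set of at most $G_0$ points whose mean squared distance to the vector is at most $CG_0^{-2/d}$. The constant depends only on $d$ and the moment bound.

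Take $G_0=\lceil\lambda^{d/(d+2)}\rceil$, so that $MG_0^{-2/d}\le G_0\log n$. Group the networks by the point nearest to $\xi_m$. By Lemma 4 and (S-6), this partition has
$$Sc_K\ge\ell+\sum_m\Lambda_m-O_P(G_0\log n).$$
By Lemma 4 for singletons, every partition with $G$ parts has
$$Sc_K\le\ell+\sum_m\Lambda_m+1-\tfrac\kappa2G\log n.$$
A maximizer therefore has $G=O_P(G_0)$. ∎

## D Proof of the consistency result

**(3.2).** Choose $b$ with $\mu_b^2/2>\beta\log b$, and apply Lemma 5 with $L=1$. The resulting partition has $H\le M\log b$, and its other penalties are $o(M)$. So w.h.p. its corrected score exceeds $\ell$. By Lemma 3(a), w.h.p. the corrected score of the trivial partition is at most $\ell$.

**(3.1).** Let $u_g$ be the value of $u$ for $\mathcal M_g$. After decreasing $c$, Lemma 3(a) and (c) give, for every $A$,
$$\mathbb EU(A)\le\bar u(A):=e^{-cn\nu(A)}\prod_{g:A\cap\mathcal M_g\ne\emptyset}u_g.$$
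Apply (S-2) to each $\mathcal M_g$, and then Markov's inequality. For every partition $\mathcal G$,
$$\mathbb P\big(\mathcal E,\ Sc^\beta(\mathcal G)\ge Sc^\beta(\mathcal G^*)\big)\le(M\log n)^Cw(\mathcal G),\tag{S-7}$$
where
$$w(\mathcal G)=e^{-\beta(H(\mathcal G)-H(\mathcal G^*))-\gamma(|\mathcal G|-G^*)}\,\frac{\prod_{A\in\mathcal G}\bar u(A)}{\prod_gu_g}.$$
Note that $w(\mathcal G^*)=1$. For either choice of $\gamma$, we have $M^Ce^{-\gamma}\le n^{o(1)}$ for every fixed $C$.

*Refinements of $\mathcal G^*$.* For these partitions,
$$H(\mathcal G)-H(\mathcal G^*)=\sum_g\ \sum_{A\in\mathcal G,\,A\subseteq\mathcal M_g}|A|\log\frac{|\mathcal M_g|}{|A|}\ge0.$$
Sum $\prod_A(|A|/|\mathcal M_g|)^{|A|}$ over the partitions of $\mathcal M_g$ into $j$ parts. Each vector of sizes contributes at most a multinomial probability, so the sum is at most $M^{j-1}$. Since $\beta\ge1$,
$$\sum_{\mathcal G\text{ refines }\mathcal G^*}w(\mathcal G)\le\prod_g\sum_{j\ge1}(Me^{-\gamma}u_g)^{j-1}\le1+\frac{Me^{-\gamma}(\log n)^C}n.\tag{S-8}$$
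The proper refinements therefore contribute at most $n^{-1+o(1)}$ to the sum of the bounds (S-7).

*Other partitions.* Let $\mathcal G'$ be the common refinement of $\mathcal G$ and $\mathcal G^*$, and let $\nu=\sum_{A\in\mathcal G}\nu(A)\ge1$. Then $|\mathcal G'|\le|\mathcal G|+\nu$.

When a part $A$ is divided, its largest piece increases $H$ by at most $\nu(A)$, and its other pieces by at most $\nu(A)\log M$. Hence $H(\mathcal G')\le H(\mathcal G)+\nu\log(eM)$, and
$$w(\mathcal G)\le w(\mathcal G')\big((eM)^\beta e^{\gamma-cn}\big)^\nu.$$
Given $\mathcal G'$ and $\nu$, the partition $\mathcal G$ is obtained by at most $\nu$ merges, so there are at most $M^{2\nu}$ choices. By (S-8), the total weight of these partitions is at most
$$2\sum_{\nu\ge1}\big(M^2(eM)^\beta e^{\gamma-cn}\big)^\nu\le e^{-cn/2}.$$
Summing (S-7) over all $\mathcal G\ne\mathcal G^*$ shows that w.h.p. $\mathcal G^*$ is the unique maximizer.

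*Orders.* By (S-2) and the second bound in Lemma 3(a), the probability that $\mathcal E$ holds and some $\mathcal M_g$ selects a wrong order is at most $(M\log n)^Cn^{-1/8}$. This tends to zero when $M=n^{o(1)}$. ∎
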